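# A Short Proof of the Risk Bound for the Low-rank Interaction Log-linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robin, Josse, Moulines and Sardy (2017) bound the Frobenius risk of a nuclear norm penalized estimator for count tables with covariates. Their proof combines decomposition lemmas for the nuclear norm with a matrix Bernstein inequality. We give a short, self-contained proof that uses neither. One explicit subgradient yields the deterministic bound. To control the noise, we dominate its moments by those of a sparse nonnegative matrix, and bound that matrix by its row and column sums. The resulting constants are explicit and smaller, and two of the original hypotheses are not needed. An example shows that the constant must depend on the size of the exponential moment of the counts, which the original statement leaves implicit.

*Keywords:* count data, nuclear norm, risk bound, moment comparison, random matrices

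## 1 Introduction

Tables of counts, such as abundances of species across sites, often come with covariates that describe their rows and columns. A natural aim is to separate the effect of these covariates from a residual interaction of small rank. Let $Y=(y_{ij})$ be an $m_1\times m_2$ table of independent nonnegative counts with $\mathbb E[y_{ij}]=\exp(\bar x_{ij})$. Robin et al. (2017) write
$$\bar X=\bar\alpha R+C\bar\beta+\bar\Theta, \tag{1.1}$$
where $R$ and $C$ are known covariate matrices and $\bar\Theta$ is the interaction. They estimate $\bar X$ by adding a nuclear norm penalty on the interaction to the Poisson loss
$$\Phi_Y(X)=\frac1{m_1m_2}\sum_{i,j}\big(e^{x_{ij}}-y_{ij}x_{ij}\big). \tag{1.2}$$
Their main result has two parts. Their Theorem 3.1 bounds the error whenever the penalty level dominates the operator norm of the noise. Their Theorem 3.2 gives a penalty level for which this happens with high probability.

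In this paper we prove both parts from elementary linear algebra and Markov's inequality. The main simplification concerns the noise. The trace of a power of a matrix is a polynomial in its entries with nonnegative coefficients. Its expectation can therefore only grow when independent entries are replaced by others with larger moments. We choose replacements that are *nonnegative and mostly zero*. Because they are nonnegative, the matrix is controlled by its row and column sums. Because they are mostly zero, these sums have the required size. Section 2 defines the estimator, Section 3 states the bounds, and Section 4 compares the proof with earlier ones. The risk bounds are proved in Appendices A and B. Appendix C contains an example concerning the hypotheses.

Deterministic bounds for nuclear norm penalties are usually derived from decomposability (Negahban and Wainwright, 2011; Klopp, 2014) or from the subdifferential computed by Watson (1992), as in Koltchinskii et al. (2011). Our deterministic step adapts known ideas to the Poisson loss with unpenalized covariates. For the squared loss, Oymak and Hassibi (2013, Lemma 4.2) bound the error by the distance from the noise to the subdifferential. The choice of a subgradient that copies the noise away from the singular spaces of the signal appears in Chandrasekaran et al. (2012). For the probabilistic step, Robin et al. (2017) invoke the matrix Bernstein inequality of Klopp (2014, Proposition 11). From the theory of such inequalities we borrow the trace exponential and the symmetric dilation (Ahlswede and Winter, 2002; Tropp, 2012). Comparing trace moments entry by entry is also a known device: see Bandeira and van Handel (2016, Corollaries 3.2 and 3.5) and the related comparisons of Latała et al. (2018). Their comparison matrices are centered, so bounding them is a further random matrix problem. We have not found the comparison with a sparse nonnegative matrix in the literature. Robin et al. (2019) extend the model to missing entries, which we do not treat.

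## 2 Method

We keep the notation of Robin et al. (2017). The nuclear, Frobenius and operator norms are $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,2}$ and $\|\cdot\|_{\sigma,\infty}$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Put $M=\max(m_1,m_2)$ and $d=m_1+m_2$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the column space of $C$ and the row space of $R$, with ranks $K_1$ and $K_2$. The map
$$\mathcal T(X)=(I-\Pi_1)X(I-\Pi_2)$$
is an orthogonal projection for $\langle\cdot,\cdot\rangle$. The interaction is $\bar\Theta=\mathcal T(\bar X)$, and $r$ denotes its rank.

**H 1.** *There are constants $0<\underline\mu\le\bar\mu<\infty$ and $0<\bar\sigma<\infty$ such that every cell satisfies $\underline\mu\le\mathbb E[y_{ij}]\le\bar\mu$ and $\operatorname{Var}(y_{ij})\le\bar\sigma^2$.*

Thus $\bar X$ lies in the box $\mathcal K=[\log\underline\mu,\log\bar\mu]^{m_1\times m_2}$, which is the parameter set of Robin et al. (2017, equations (2.2)–(2.4)). Their estimator is
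$$\hat X_\lambda=\operatorname*{argmin}_{X\in\mathcal K}\ \Phi_Y(X)+\lambda\|\mathcal T(X)\|_{\sigma,1}. \tag{2.1}$$
It exists and is unique, because the objective is continuous and strictly convex and $\mathcal K$ is compact and convex.

## 3 Statistical guarantees

The first result holds for every realization of $Y$.

**Theorem 3.1.** *Assume **H 1**, and let $\lambda\ge\eta:=\|\nabla\Phi_Y(\bar X)\|_{\sigma,\infty}$. Then*
$$\frac{\|\bar X-\hat X_\lambda\|_{\sigma,2}^2}{m_1m_2}\le\frac{m_1m_2}{\underline\mu^2}\Big(r(\lambda+\eta)^2+(r+K_1+K_2)\,\eta^2\Big). \tag{3.1}$$

*Proof.* See Appendix A. □

When $\lambda\ge2\eta$, the bracket is at most $\lambda^2(10r+K_1+K_2)/4$. This implies Theorem 3.1 of Robin et al. (2017), which has $\lambda^2(18r+K_1+K_2)$ in its place.

The second result requires an exponential moment.

**H 2.** *There are $\delta>0$ and $\kappa\ge1$ such that every cell satisfies $\mathbb E[\exp(|y_{ij}|/\delta)]\le\kappa e$.*

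The original assumption is that these expectations are finite. Since the table has finitely many cells, this is equivalent to **H 2**, which only gives their bound a name.

**Theorem 3.2.** *Assume **H 1**, **H 2** and $d\ge(4\delta^2/\bar\sigma^2)^4$. Set*
$$c=\frac{9\kappa}2,\qquad\lambda=\frac{2c\,\bar\sigma\sqrt{2M\log d}}{m_1m_2}.$$
*Then, with probability at least $1-1/d$,*
$$\frac{\|\bar X-\hat X_\lambda\|_{\sigma,2}^2}{m_1m_2}\le4c\kappa\,\frac{\bar\sigma^2}{\underline\mu^2}\,\frac{M\,(17r+K_1+K_2)\log d}{m_1m_2}. \tag{3.2}$$

*Proof.* See Appendix B. □

The inequality of Klopp (2014) used in the original proof defines the subexponential scale by requiring the exponential moment to be at most $e$. This convention corresponds to $\kappa=1$. In that case (3.2) is Theorem 3.2 of Robin et al. (2017) as printed, with $c_\delta=9/2$ and with $17$ in place of $18$. For general $\kappa$ the leading constant is $4c\kappa=8c^2/9$, whereas inserting the same $\lambda$ in their Theorem 3.1 gives $8c^2$. We use neither their lower bound $\underline\sigma^2$ on the variances nor their condition $d\ge\delta^2/(2\bar\sigma^2\underline\sigma^2)$.

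The original statement says that its constant depends only on $\delta$. This has to be read with a fixed bound on the exponential moment, because no choice of constants works for all $\kappa$.

**Proposition 3.3.** *Fix $c,c'>0$. For all large $n$ there is an $n\times n$ count table with $r=0$, $K_1=K_2=1$ and all variances equal to $\bar\sigma^2=1$, which satisfies **H 1**, satisfies **H 2** with $\delta=1$ and some $\kappa$, and has the following property. For $\lambda=2c\sqrt{2M\log d}/n^2$,*
$$\mathbb P\Big(\|\bar X-\hat X_\lambda\|_{\sigma,2}^2>c'\,\underline\mu^{-2}M\log d\Big)\ge1-e^{-1/2}.$$

*Proof.* See Appendix C. □

## 4 Discussion

The shortest earlier route to Theorem 3.2 that we know adapts a subgradient argument for the squared loss and then quotes a norm bound for random matrices. Most of the work lies in the quoted bound. The standard proofs of matrix Bernstein inequalities use the Golden–Thompson inequality or Lieb's concavity theorem (Oliveira, 2009; Tropp, 2012, 2026). The elementary approach of Tropp (2015) uses symmetrization and a matrix Khintchine inequality to bound the expected norm, after which a tail estimate is still needed. Bandeira and van Handel (2016) classify closed walks by shape and then use Gaussian comparison and concentration.

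Lemma B.1 replaces these tools by a comparison of monomials and one sum of squares. It involves no symmetrization, truncation, covering argument or counting of walks. In the deterministic part, the error matrix is never decomposed, so the decomposition and cone lemmas of the original proof are not needed.

The lemma is less general than matrix Bernstein inequalities, since it needs independent entries. It also keeps the factor $\sqrt{\log d}$ that finer methods remove from the leading term. Neither limitation affects the theorem of Robin et al. (2017), which assumes independent cells and contains the same logarithm.

## A Proof of Theorem 3.1

Write $\hat X=\hat X_\lambda$, $\Delta=\hat X-\bar X$ and $G=-\nabla\Phi_Y(\bar X)$. Let $\bar\Theta=U\Sigma V^T$ be a singular value decomposition in which $U$ and $V$ have $r$ columns. Since $\Pi_1U=0$ and $\Pi_2V=0$, the matrices $P=I-\Pi_1-UU^T$ and $Q=I-\Pi_2-VV^T$ are orthogonal projections. Define
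$$W=\lambda UV^T+PGQ.$$
The two summands have orthogonal column spaces and orthogonal row spaces, so $\|W\|_{\sigma,\infty}\le\max(\lambda,\eta)=\lambda$. Also $\mathcal T(W)=W$. Hence, by the duality of the operator and nuclear norms,
$$\langle W,\hat X\rangle=\langle W,\mathcal T(\hat X)\rangle\le\lambda\|\mathcal T(\hat X)\|_{\sigma,1},\qquad\text{while}\qquad\langle W,\bar X\rangle=\langle W,\bar\Theta\rangle=\lambda\|\bar\Theta\|_{\sigma,1}.$$

For $0<t<1$, compare the objective in (2.1) at $\hat X$ and at $(1-t)\hat X+t\bar X\in\mathcal K$. Using the convexity of the penalty, dividing by $t$ and letting $t\to0$, we get
$$\langle\nabla\Phi_Y(\hat X),\Delta\rangle\le\lambda\|\bar\Theta\|_{\sigma,1}-\lambda\|\mathcal T(\hat X)\|_{\sigma,1}\le-\langle W,\Delta\rangle.$$
Since $(e^a-e^b)(a-b)\ge\underline\mu(a-b)^2$ for $a,b\ge\log\underline\mu$, it follows that
$$\frac{\underline\mu}{m_1m_2}\|\Delta\|_{\sigma,2}^2\le\langle\nabla\Phi_Y(\hat X)+G,\Delta\rangle\le\langle G-W,\Delta\rangle\le\|G-W\|_{\sigma,2}\,\|\Delta\|_{\sigma,2}. \tag{A.1}$$

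Finally, multiplying $G-W$ on the left by $I=\Pi_1+UU^T+P$ gives
$$G-W=\Pi_1G+U(U^TG-\lambda V^T)+PG(I-Q).$$
These three terms have orthogonal column spaces. Their ranks are at most $K_1$, $r$ and $r+K_2$, and their operator norms are at most $\eta$, $\lambda+\eta$ and $\eta$. Therefore
$$\|G-W\|_{\sigma,2}^2\le K_1\eta^2+r(\lambda+\eta)^2+(r+K_2)\eta^2.$$
Together with (A.1), this proves (3.1). □

## B Proof of Theorem 3.2

**Lemma B.1.** *Let $0<q\le1$ and $L>0$. Let $Z$ be an $m_1\times m_2$ matrix with independent entries such that $|\mathbb E z_{ij}^p|\le q\,p!\,L^p$ for all integers $p\ge1$. Then*
$$\mathbb E\exp\big(\|Z\|_{\sigma,\infty}/(2L)\big)\le d\,(1+q)^M.$$

*Proof.* By scaling, assume $L=1/2$. Let $\Gamma$ be an $m_1\times m_2$ matrix with independent entries $\gamma_{ij}$, each equal to $0$ with probability $1-q$ and otherwise exponential with mean $1/2$. Then $\mathbb E\gamma_{ij}^p=q\,p!\,2^{-p}\ge|\mathbb Ez_{ij}^p|$ for $p\ge1$, and $\mathbb Ee^{\gamma_{ij}}=1+q$.

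For an $m_1\times m_2$ matrix $A$, the symmetric matrix
$$H(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$$
has $\|A\|_{\sigma,\infty}$ as an eigenvalue. The trace of $H(A)^p$ is a polynomial in the entries of $A$ with nonnegative coefficients. By independence, comparing monomials gives $\mathbb E\operatorname{tr}H(Z)^p\le\mathbb E\operatorname{tr}H(\Gamma)^p$. All these traces are nonnegative, since they vanish for odd $p$. We may thus sum the series of the matrix exponential under the expectation:
$$\mathbb E\,e^{\|Z\|_{\sigma,\infty}}\le\mathbb E\operatorname{tr}e^{H(Z)}\le\mathbb E\operatorname{tr}e^{H(\Gamma)}.$$

Let $D$ be the $d\times d$ diagonal matrix that lists the row sums of $\Gamma$ and then its column sums. The matrix $D-H(\Gamma)$ is a graph Laplacian: its quadratic form at $(u,v)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ is
$$\sum_{i,j}\gamma_{ij}(u_i-v_j)^2\ge0.$$
By the min-max principle, the $k$th largest eigenvalue of $H(\Gamma)$ is at most that of $D$, for every $k$. Each $D_{kk}$ is a sum of at most $M$ independent entries of $\Gamma$, so
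$$\mathbb E\operatorname{tr}e^{H(\Gamma)}\le\sum_{k=1}^d\mathbb E\,e^{D_{kk}}\le d\,(1+q)^M.\qquad\square$$

We apply the lemma to $Z=Y-\mathbb E[Y]=-m_1m_2\nabla\Phi_Y(\bar X)$, with
$$q=\frac{\log d}M,\qquad L=\frac{\kappa\bar\sigma}{\sqrt{2q}}.$$
Here $0<q\le1$, because $0<\log d\le d/2\le M$.

*The moment condition.* Fix a cell and drop its indices. The condition holds for $p=1$ because $\mathbb Ez=0$, and for $p=2$ because $\bar\sigma^2\le2qL^2$. Let $p\ge3$. As $y\ge0$, we have $|z|\le\max(y,\mathbb Ey)$, so Jensen's inequality gives $\mathbb E|z|^p\le2\,\mathbb Ey^p$. Stirling's bound $p!\ge\sqrt{2\pi p}\,(p/e)^p$ gives $x^pe^{-x}\le(p/e)^p\le p!/4$ for $x\ge0$. Taking $x=y/\delta$ and using **H 2**, we obtain
$$\mathbb E|z|^p\le\frac{\kappa e}2\,p!\,\delta^p. \tag{B.1}$$
Next, $\log d=4\log d^{1/4}\le2d^{1/4}$. The assumption on $d$ therefore gives $q\le4d^{-3/4}\le\bar\sigma^6/(16\delta^6)$, and
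$$qL^3=\frac{\kappa^3\bar\sigma^3}{\sqrt{8q}}\ge\sqrt2\,\kappa^3\delta^3\ge\frac{\kappa e}2\,\delta^3.$$
In particular $L\ge\delta$, since $q\le1$. Hence $qL^p\ge(\kappa e/2)\delta^p$ for every $p\ge3$, and the condition follows from (B.1).

*Conclusion.* Since $(1+q)^M\le e^{qM}=d$, Lemma B.1 and Markov's inequality give
$$\mathbb P\big(\|Z\|_{\sigma,\infty}>6L\log d\big)\le d^{-3}\cdot d^2=1/d.$$
Now $6L\log d=3\kappa\bar\sigma\sqrt{2M\log d}=m_1m_2\lambda/3$. Thus $\eta\le\lambda/3$ with probability at least $1-1/d$. On this event Theorem 3.1 applies, and the bracket in (3.1) is at most
$$\frac{\lambda^2}9\,(17r+K_1+K_2)=\frac{18\kappa^2\bar\sigma^2M\log d}{(m_1m_2)^2}\,(17r+K_1+K_2).$$
As $18\kappa^2=4c\kappa$, this proves (3.2). □

## C Proof of Proposition 3.3

Let $\Pi_1$ and $\Pi_2$ project onto the constant vectors. Let the cells be independent, equal to $0$ and to $2n$ with probability $1/(2n^2)$ each, and equal to $n$ otherwise. They are bounded, with mean $n$ and variance $1$. Take $\underline\mu=n$ and $\bar\mu=2n$. Then the stated assumptions hold, and $r=0$ because $\bar X$ is constant.

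With probability $1-(1-1/(2n^2))^{n^2}\ge1-e^{-1/2}$, some cell has $y_{ij}=2n$. Let $E_{ij}$ be the matrix with a one in that cell and zeros elsewhere, so that $\|\mathcal T(E_{ij})\|_{\sigma,1}\le1$. Take $n$ large enough that $n^2\lambda\le n/2$, and suppose that $e^{\hat x_{ij}}<3n/2$. Then $\hat X_\lambda+tE_{ij}\in\mathcal K$ for small $t>0$, and this move changes the objective in (2.1) by at most
$$\frac t{n^2}\big(e^{\hat x_{ij}}-2n+n/2\big)+o(t)<0.$$
This contradicts optimality. Hence $\hat x_{ij}-\bar x_{ij}\ge\log(3/2)$, and $\|\bar X-\hat X_\lambda\|_{\sigma,2}^2\ge\log^2(3/2)$. On the other hand, $c'\underline\mu^{-2}M\log d=c'\log(2n)/n$ tends to $0$. □
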